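# Single-Letter, Block and Leave-One-Out Information Bounds from Supersamples Are Equivalent

Claude

*Autonomous unpublished manuscript*

## Abstract

The supersample setting of Steinke & Zakynthinou (2020) has produced a chain of increasingly tight generalization bounds, from the conditional mutual information (CMI) of the whole mask down to the scalar bounds of Wang & Mao (2023). We prove a converse to this chain for distribution-free learning. Suppose that, under every distribution, an algorithm reveals little about one mask bit to an observer who sees the weights and a single instance. Running it once on a Pólya-urn resample of the data then makes its full CMI and its leave-one-out CMI equally small, up to a universal constant. Hence these measures certify the same learning rates and define the same information complexity, up to constants. For almost every loss table, so do the single-loss and loss-difference measures. The resampled algorithms also compose adaptively. Without resampling, the measures can differ by a factor linear in the sample size, and the ordinary bootstrap cannot replace the urn.

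## 1 Introduction

Russo & Zou (2016) and Xu & Raginsky (2017) showed that an algorithm generalizes if its output has small mutual information (MI) with the training sample. Steinke & Zakynthinou (2020) made the relevant quantity finite by selecting the sample from a supersample with a random mask. Their CMI bound has since been tightened in three ways:

- by examining one mask bit at a time (Haghifam et al., 2020, following Bu et al., 2020);
- by conditioning on less of the supersample (Rodríguez-Gálvez et al., 2021; Zhou et al., 2022; Lu et al., 2026);
- by replacing the weights with predictions or losses (Harutyunyan et al., 2021; Hellström & Durisi, 2022).

Wang & Mao (2023) combined all three. Their bounds involve only the MI between one bit and one real number, which they read as the rate of a memoryless channel. They also asked how this setting is connected to the leave-one-out (LOO) setting of Haghifam et al. (2022) and Rammal et al. (2022).

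Each of these improvements is an inequality for a fixed algorithm and a fixed distribution. A more basic question is whether the smaller measures can certify learning guarantees that the larger ones cannot. There is reason to expect so, because the true channel from the mask to the weights has memory, and single-letter information can miss most of what is transmitted (Harutyunyan et al., 2022). Yet Wang & Mao suspected that new information measures would not remove the known obstacles in stochastic convex optimization. Lower bounds there have since been proved for one measure after another (Attias et al., 2024; Voitovych et al., 2025; Yueksel, 2026). To our knowledge, no general converse has been available.

We give such a converse, through a black-box transformation that calls the algorithm once. **1)** We show that urn resampling turns single-letter information into leave-one-out stability on every dataset (Theorem 3.1). Consequently, the largest weight-based measure of the resampled algorithm is at most 128 times the worst-case value of the smallest one for the original algorithm (Theorem 3.2). This connects the LOO and standard settings in both directions. **2)** For almost every loss table, the same holds with the single-loss or loss-difference MI as the starting point (Lemma 3.1). For the zero-one loss we obtain an analogue for predictions (Corollary 3.1). **3)** We show that resampling preserves risk. The measures therefore certify the same rates up to a factor of 12 (Theorem 4.1), and accurate learning requires the same amount of each (Theorem 4.2 and Corollary 4.1). In particular, every distribution-free CMI lower bound for proper learners yields a membership attack that knows none of the other training instances. **4)** After resampling, single-letter information composes adaptively (Theorem 4.3). **5)** We show that the converse fails without resampling, and also with the ordinary bootstrap (Theorems 5.1 and 5.2).

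All proofs are given in the appendices.

## 2 Preliminaries

### 2.1 Probability and Information Theory Notation

Spaces are standard Borel and information is measured in nats. We write $I^{v}(X;Y)$ for the MI given $V=v$. Besides $\mathrm{KL}$, $\chi^2$ and the total variation distance $\mathrm{TV}$, we use the Jensen–Shannon and Le Cam divergences

$$
\mathrm{JS}(P,Q)=\tfrac12\mathrm{KL}\big(P\,\|\,\tfrac{P+Q}2\big)+\tfrac12\mathrm{KL}\big(Q\,\|\,\tfrac{P+Q}2\big),\qquad \mathrm{LC}(P,Q)=\int\frac{(p-q)^2}{p+q}.
$$

Thus $\mathrm{JS}(P,Q)$ is the MI between a fair bit and an observation drawn from $P$ or $Q$ according to that bit. A divergence between random variables means the divergence between their laws. The tuple $s$ with its $i$th entry deleted is $s^{-i}$.

### 2.2 Generalization Error

A learning problem consists of a measurable loss $\ell:\mathcal W\times\mathcal Z\to[0,1]$ and a comparator class $\mathcal H\subseteq\mathcal W$. It is *proper* if $\mathcal H=\mathcal W$. Let $L_\mu(w)=\int\ell(w,z)\,\mu(dz)$, let $L^*_\mu=\inf_{w\in\mathcal H}L_\mu(w)$, and let $L_S(w)$ be the average loss on a sample $S$.

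An algorithm $\mathcal A$ with sample size $n$ is a Markov kernel from $\mathcal Z^n$ to $\mathcal W$. For $S=(Z_1,\dots,Z_n)\sim\mu^n$ and $W=\mathcal A(S)$, put

$$
L_\mu(\mathcal A)=\mathbb E L_\mu(W),\qquad \hat L_\mu(\mathcal A)=\mathbb E L_S(W),\qquad \mathrm{Err}_\mu(\mathcal A)=L_\mu(\mathcal A)-\hat L_\mu(\mathcal A).
$$

We call $\mathcal A$ *$\epsilon$-accurate* if $L_\mu(\mathcal A)\le L_\mu^*+\epsilon$ for every $\mu$.

### 2.3 Supersample Setting

The supersample $\widetilde Z$ has $n$ rows $\widetilde Z_i=(\widetilde Z_i^+,\widetilde Z_i^-)$, with all entries i.i.d. from $\mu$. An independent uniform mask $U\in\{0,1\}^n$ selects $Z_i=\widetilde Z_i^+$ if $U_i=0$, and $Z_i=\widetilde Z_i^-$ otherwise. Let $L_i^\pm=\ell(W,\widetilde Z_i^\pm)$ and $\Delta L_i=L_i^--L_i^+$. In the LOO setting, $T\sim\mu^{n+1}$, the index $J$ is uniform on $[n+1]$, and $W=\mathcal A(T^{-J})$.

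We compare seven functions of $(\mathcal A,\mu)$, each normalized as a total over the sample:

$$
\begin{aligned}
\mathsf I_{\rm sl}&=\textstyle\sum_i I(L_i^+;U_i), & \mathsf I_{\rm ld}&=\textstyle\sum_i I(\Delta L_i;U_i),\\
\mathsf I_{\rm one}&=\textstyle\sum_i I(W;U_i\mid\widetilde Z_i^+), & \mathsf I_{\rm row}&=\textstyle\sum_i I(W;U_i\mid\widetilde Z_i),\\
\mathsf I_{\rm ind}&=\textstyle\sum_i I(W;U_i\mid\widetilde Z), & \mathsf I_{\rm cmi}&=I(W;U\mid\widetilde Z),\\
\mathsf I_{\rm loo}&=(n+1)\,I(W;J\mid T).
\end{aligned}
$$

We abbreviate $\mathsf I_\bullet(\mathcal A)=\sup_\mu\mathsf I_\bullet(\mathcal A,\mu)$. The following ordering is elementary, and we claim no novelty for it.

**Lemma 2.1.** *For every $\mathcal A$ and $\mu$,*

$$
\mathsf I_{\rm sl}\le\mathsf I_{\rm one}\le\mathsf I_{\rm row}\le\mathsf I_{\rm ind}\le\mathsf I_{\rm cmi}\le\mathsf I_{\rm loo}\qquad\text{and}\qquad\mathsf I_{\rm ld}\le\mathsf I_{\rm row}.
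$$

The totals of the ld-CMI, e-CMI and $f$-CMI lie between $\mathsf I_{\rm ld}$ and $\mathsf I_{\rm cmi}$. Theorems 3.2 and 4.1 of Wang & Mao (2023) bound $|\mathrm{Err}_\mu(\mathcal A)|$ by $\frac1n\sum_i\sqrt{2I(\Delta L_i;U_i)}$ and by $\frac2n\sum_i\sqrt{2I(L_i^+;U_i)}$, respectively. By Jensen's inequality, each of the seven measures therefore satisfies

$$
|\mathrm{Err}_\mu(\mathcal A)|\le\sqrt{8\,\mathsf I_\bullet(\mathcal A,\mu)/n}.\tag{1}
$$

For a permutation-invariant algorithm the $n$ summands are equal, so the Jensen step loses nothing.

## 3 Information Bounds via Urn Resampling

### 3.1 Leave-One-Out Stability Bound

**Definition 3.1 (Urn Resampling).** Let $\mathcal A$ have sample size $m$, and let $s=(z_1,\dots,z_n)$ be a dataset of any size. Draw indices $\iota_1,\dots,\iota_m\in[n]$ in turn, choosing $i$ with probability proportional to $\frac12$ plus the number of earlier draws of $i$. Set

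$$
\mathcal A^\circ(s)=\mathcal A(z_{\iota_1},\dots,z_{\iota_m}).
$$

We write $\mathcal A_n^\circ$ for this algorithm at sample size $n$.

The algorithm $\mathcal A^\circ$ is permutation-invariant. By Dirichlet conjugacy, it can also be described as drawing $D\sim\mathrm{Dir}(\frac12,\dots,\frac12)$ and running $\mathcal A$ on an i.i.d. sample from

$$
\nu_s=\textstyle\sum_i D_i\delta_{z_i}.
$$

It is thus a Bayesian bootstrap (Rubin, 1981) with the prior of Krichevsky & Trofimov (1981).

To treat weights and losses together, call any measurable map $\psi(w,z)$ an *observable*, and let

$$
\mathsf I_\psi(\mathcal A,\nu)=\sum_{j=1}^m I\big(\psi(W,\widetilde Z_j^+);U_j\mid\widetilde Z_j^+\big),
$$

computed with data distribution $\nu$. The choice $\psi(w,z)=w$ gives $\mathsf I_{\rm one}$.

**Theorem 3.1.** *Let $\mathcal A$ have sample size $m$, and let $n\ge\max\{m,9\}$. For every observable $\psi$ and every $s\in\mathcal Z^n$,*

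$$
\sum_{i=1}^n\chi^2\Big(\psi\big(\mathcal A^\circ(s^{-i}),z_i\big)\,\Big\|\,\psi\big(\mathcal A^\circ(s),z_i\big)\Big)\le128\,\mathbb E_D\,\mathsf I_\psi(\mathcal A,\nu_s).
$$

The observer on the left knows the entire dataset, apart from whether $z_i$ was included. The observer on the right knows only a distribution and one instance.

The two are linked by a derivative. Increasing the weight of $z_i$ moves the output law in the direction of the difference between its laws with and without $z_i$ planted in the sample. Single-letter information measures exactly this difference. Deleting $z_i$ amounts to integrating it as the weight decreases to zero. Because the weights are random, these $n$ paths run through distributions that one common average controls. That average discounts $z_i$ by the factor $D_i$, and the singularity of the Dirichlet density at zero compensates for the discount.

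### 3.2 Block CMI Bound

Taking the weights as the observable reverses the weight-based part of Lemma 2.1.

**Theorem 3.2.** *Let $\mathcal A$ have sample size $m$, and let $n\ge\max\{m,9\}$. For every $\mu$, with $T\sim\mu^{n+1}$,*

$$
\mathsf I_{\rm cmi}(\mathcal A_n^\circ,\mu)\le\mathsf I_{\rm loo}(\mathcal A_n^\circ,\mu)\le128\,\mathbb E\,\mathsf I_{\rm one}(\mathcal A,\nu_T)\le128\,\mathsf I_{\rm one}(\mathcal A).
$$

There is no assumption on the algorithm or the hypothesis space, and one may take $n=m$. In the communication picture of Wang & Mao, a bound on the memoryless rate that holds for all distributions becomes, after resampling, a bound on the rate of the block channel.

### 3.3 Single-Loss and Loss-Difference Bounds

Passing from weights to losses discards information only when the loss has ties.

**Definition 3.2 (Separating Loss).** Let $\mathcal W$ and $\mathcal Z$ be countable. A loss is *separating* if $(w,z)\mapsto\ell(w,z)$ is injective, and $(w,z,z')\mapsto\ell(w,z')-\ell(w,z)$ is injective on $\{z\ne z'\}$.

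**Lemma 3.1.** *For a separating loss, $\mathsf I_{\rm sl}=\mathsf I_{\rm one}$ and $\mathsf I_{\rm ld}=\mathsf I_{\rm row}$. For any loss $\ell$ on countable spaces and any $\delta\in(0,1]$, the loss $(1-\delta)\ell+\delta\zeta$ is almost surely separating when the entries $\zeta(w,z)$ are i.i.d. uniform on $[0,1]$.*

On finite spaces, then, Lebesgue-almost every loss table is separating. For these losses, Theorem 3.2 bounds the full CMI and the LOO-CMI by either of the two scalar measures.

The zero-one loss is not separating, but Theorem 3.1 still applies with $\psi=\ell$. Consider binary classification on a countable input space, where $w$ defines a classifier $f_w$. Let $F$ be the classifier that labels each input $x$ using its own independent run of $\mathcal A^\circ(S)$. It has the same expected empirical and population risks as $\mathcal A_n^\circ$.

**Corollary 3.1.** *Under the zero-one loss, for $n\ge\max\{m,9\}$ and every $\mu$,*

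$$
\sum_{i=1}^n I\big(F(\widetilde X_i^+),F(\widetilde X_i^-);U_i\mid\widetilde Z\big)\le128\Big(\sup_\nu\mathsf I_\ell(\mathcal A,\nu)+\ln2\Big).
$$

Here $\widetilde X_i^\pm$ are the inputs in row $i$, so the left side is the total samplewise $f$-CMI. The right side uses one loss value and conditions on one instance.

## 4 Learning Guarantees via Urn Resampling

An information bound for $\mathcal A^\circ$ is useful only if $\mathcal A^\circ$ still learns. This needs proof, since the resample contains duplicates and is not distributed as $\mu^m$.

### 4.1 Certified Rates

The empirical risk satisfies an exact identity, which is a Dirichlet form of the fingerprinting lemma of Steinke & Ullman (2017).

**Lemma 4.1.** *For every $s\in\mathcal Z^n$,*

$$
\mathbb E\,L_s(\mathcal A^\circ(s))=\mathbb E_D\Big[\hat L_{\nu_s}(\mathcal A)+\big(1+\tfrac{2m}n\big)\mathrm{Err}_{\nu_s}(\mathcal A)\Big].
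$$

A generalization bound certifies a rate when some algorithm has both a small empirical excess and a small bound.

**Definition 4.1 (Certified Rate).**

$$
\mathsf R_\bullet(n)=\inf_{\mathcal A}\,\sup_\mu\,\max\Big\{\hat L_\mu(\mathcal A)-L_\mu^*,\ \sqrt{\mathsf I_\bullet(\mathcal A,\mu)/n}\Big\}.
$$

The infimum may range over all algorithms with sample size $n$, or over the permutation-invariant ones. What follows holds under either convention. By (1), the minimax excess risk is at most $4\mathsf R_\bullet(n)$.

**Theorem 4.1.** *For every learning problem and every $n\ge9$,*

$$
\mathsf R_{\rm one}(n)\le\mathsf R_{\rm row}(n)\le\mathsf R_{\rm ind}(n)\le\mathsf R_{\rm cmi}(n)\le\mathsf R_{\rm loo}(n)\le12\,\mathsf R_{\rm one}(n).
$$

*If the loss is separating, then also $\mathsf R_{\rm sl}=\mathsf R_{\rm one}$ and $\mathsf R_{\rm ld}=\mathsf R_{\rm row}$.*

Changing the loss uniformly by $\delta$ changes $\mathsf R_{\rm cmi}$ by at most $2\delta$. On countable spaces, any advantage of the scalar measures beyond the factor 12 can therefore be removed by an arbitrarily small perturbation of the loss.

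The proof uses $\mathcal A$ only on distributions supported on a sample from $\mu$. The theorem thus remains true when $\mu$ ranges over the realizable distributions.

Fast rates also carry over. Suppose that $m=n$, and that on realizable distributions $\mathcal A$ interpolates and has $\mathsf I_{\rm one}\le\sigma$. Theorem 4.3 of Wang & Mao bounds its generalization error by $2\sigma/(n\ln2)$. Hence $\mathcal A_n^\circ$ has expected empirical risk at most $6\sigma/(n\ln2)$ and CMI at most $128\sigma$.

### 4.2 Information Complexity

When memorization is necessary, the excess risk can be far smaller than the right side of (1). Passing through (1) would then destroy the accuracy. For proper problems, a different argument preserves accuracy however much information is revealed.

**Theorem 4.2.** *In a proper problem, let $\mathcal A$ be $\epsilon$-accurate with sample size $m$. Then $\mathcal A_n^\circ$ is $2\epsilon$-accurate for every $n\ge1000m$.*

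Let $\mathsf C_\bullet(n,\epsilon)$ be the infimum of $\mathsf I_\bullet(\mathcal A)$ over $\epsilon$-accurate algorithms with sample size $n$. These information complexities are ordered as in Lemma 2.1. Theorems 3.2 and 4.2 give the reverse inequality at once.

**Corollary 4.1.** *For every proper problem and all $n$ and $\epsilon$,*

$$
\mathsf C_{\rm cmi}(1000n,2\epsilon)\le\mathsf C_{\rm loo}(1000n,2\epsilon)\le128\,\mathsf C_{\rm one}(n,\epsilon).
$$

*If the loss is separating, $\mathsf C_{\rm one}$ may be replaced by $\mathsf C_{\rm sl}$ or $\mathsf C_{\rm ld}$.*

This says that necessary memorization can always be witnessed by membership inference. Suppose that $\mathsf C_{\rm cmi}(1000n,2\epsilon)>k$, by whatever proof. Then every $\epsilon$-accurate algorithm with sample size $n$ has $\mathsf I_{\rm one}>k/128$ under some finitely supported distribution. Since $\mathrm{JS}\le\mathrm{TV}$, there are tests for the bits $U_i$, each reading only $(W,\widetilde Z_i^+)$, whose advantages sum to more than $k/128$.

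### 4.3 Adaptive Composition

Consider $k$ rounds of analysis on one sample $S$ of size $n\ge9$. In round $r$, an algorithm $\mathcal A_r$ with sample size at most $n$ is chosen as a measurable function of the earlier outputs. Then $W_r=\mathcal A_r^\circ(S)$ is released, using a fresh urn.

**Theorem 4.3.** *Suppose that $\mathsf I_{\rm one}(\mathcal A_r)\le\sigma_r$ for every value of the earlier outputs. Then for every supersample $\tilde z$,*

$$
I^{\tilde z}(W_1,\dots,W_k;U)\le710\sum_{r=1}^k\sigma_r.
$$

Steinke & Zakynthinou (2020) bound the expected squared generalization gap by $O((\mathsf I_{\rm cmi}+1)/n)$. Any hypothesis computed from the transcript therefore has expected squared gap $O((1+\sum_r\sigma_r)/n)$. Single-letter information at a fixed distribution gives no such bound, even for one round (Harutyunyan et al., 2022).

## 5 Separation Results

Two examples show that the transformation is needed. In both, $\mathcal Z=[n^3]$, the distribution $\mu$ is uniform, and $n$ is a large multiple of 4.

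### 5.1 No Resampling

**Theorem 5.1.** *There is an algorithm with sample size $n$ such that $\mathsf I_{\rm one}(\mathcal A)\le1$ and $\mathsf I_{\rm cmi}(\mathcal A,\mu)=(1-o(1))\,n\ln2$. Moreover, releasing seven independent runs of $\mathcal A$ on the same sample gives $\mathsf I_{\rm one}=(1-o(1))\,n\ln2$ under $\mu$.*

Thus single-letter information can be bounded under every distribution while the CMI is essentially maximal, and it does not compose on its own.

### 5.2 Ordinary Bootstrap

Let $\mathcal A^{\rm boot}$ run $\mathcal A$ on $n$ uniform draws, with replacement, from its $n$ inputs.

**Theorem 5.2.** *There is an algorithm with sample size $n$ such that $\mathsf I_{\rm one}(\mathcal A)=O(n^{4/5})$ and $\mathsf I_{\rm one}(\mathcal A^{\rm boot},\mu)=\Omega(n)$.*

The ordinary bootstrap can therefore even increase the leakage. In this example the derivative with respect to an instance's weight vanishes at $1/n$, which is the only weight that the bootstrap gives to distinct instances.

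## 6 Limitations and Other Related Literature

**Limitations.** The equivalence concerns distribution-free guarantees and allows the algorithm to be modified. For one algorithm and one distribution, the scalar bounds can still be much tighter, and they remain easier to estimate.

We compare total information. A bound that takes square roots before averaging can gain when the leakage is concentrated on few instances, either through disintegration or because the algorithm depends on the order of its sample. Theorem 4.1 does not cover that gain.

For losses with ties, including the binarized losses of Dong et al. (2025), we do not claim that loss information controls weight information. We also do not bound $I(W;S)$. Theorem 3.1 gives stability on average over the deleted instance, which is weaker than differential privacy. The constants have not been optimized.

**Other Related Work.** Lu et al. (2026) place the standard and LOO bounds in one leave-$m$-out family and compare its members for a fixed algorithm. Shalev-Shwartz et al. (2010) use subsampling to obtain stable learners, with a polynomial loss in the rate. Cummings et al. (2016) use the bootstrap to turn perfect generalization, which constrains the joint law of the output and the whole sample, into differential privacy. Our hypothesis constrains one instance at a time.

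Average leave-one-out divergences were developed for adaptive data analysis by Feldman & Steinke (2018). Blanc (2023) bounds a $\chi^2$ version for subsampled queries with few possible outputs. Theorem 3.1 assumes single-letter information in place of a small output range. The martingale step in Theorem 4.3 is an analogue of Hellinger subadditivity (Foster et al., 2024). Theorem 5.1 follows Nissim et al. (2018) in using the sample's own randomness to hide a leak.

The $\mathrm{Beta}(\frac12,\frac12)$ prior is central to the fingerprinting codes of Tardos (2008). Huang & Moulin (2012) showed that single-user and joint decoding have asymptotically equal capacities in the binary fingerprinting game. Theorem 3.2 is a statement of the same kind for arbitrary learning algorithms at finite sample sizes.

## 7 Concluding Remarks

In distribution-free learning, the total information in the weights is the same up to constants whether it is measured one bit at a time, jointly, or by leaving one instance out, once the learner may resample. For almost every loss table, a single loss value already carries this information. An upper bound can therefore be proved against the weakest observer, and a lower bound against the strongest. It remains open whether a comparable converse holds for $I(W;S)$ and $\sum_iI(W;Z_i)$.

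## A Some Useful Lemmas

The first lemma collects known facts. Part (a) is standard, part (b) is due to Topsøe (2000), and part (c) is in Le Cam (1986).

**Lemma A.1.**

*(a) For any law $Q$, we have $I(X;V)\le\mathbb E\,\mathrm{KL}(P_{X|V}\|Q)$, with equality at $Q=P_X$. In particular, $\mathrm{JS}(P_0,P_1)\le\frac12\mathrm{KL}(P_0\|Q)+\frac12\mathrm{KL}(P_1\|Q)$. Also, $\mathrm{KL}\le\chi^2$, and $\mathrm{JS}$ is jointly convex.*

*(b) $\frac14\mathrm{LC}\le\mathrm{JS}\le\frac{\ln2}2\mathrm{LC}\le(\ln2)\,\mathrm{TV}$.*

*(c) $\sqrt{\mathrm{LC}}$ is a metric.*

**Lemma A.2.** *Let $n\ge9$ and $b=(n-1)/2$. Let $\omega$ be the density of $\mathrm{Beta}(\frac12,b)$, and let $\Omega(t)=\int_t^1\omega$. Then*

$$
\Omega(t)\le\sqrt{8t/n}\;(1-t)\,\omega(t)\qquad(0<t<1).
$$

*Proof.* Substituting $u=t+(1-t)v$ and using $u\ge v$ gives

$$
\frac{\Omega(t)}{(1-t)\omega(t)}=\sqrt t\int_0^1\big(t+(1-t)v\big)^{-1/2}(1-v)^{b-1}dv\le\sqrt t\,B(\tfrac12,b).
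$$

By log-convexity, $\Gamma(b+1)^2\le\Gamma(b+\frac12)\Gamma(b+\frac32)$. Hence

$$
B(\tfrac12,b)^2\le\frac{\pi(b+\frac12)}{b^2}=\frac{2\pi n}{(n-1)^2}\le\frac8n.\qquad\blacksquare
$$

**Lemma A.3.** *Let $c>0$ and $\kappa=\ln(1+1/c)$. Let $\xi\sim\mathrm{Gamma}(\frac12)$ and, given $\xi$, let $M\sim\mathrm{Poi}(c\xi)$. Then $M$ can be coupled with a variable $\xi'\sim\mathrm{Gamma}(\frac12)$ so that*

$$
\xi'\ge\kappa\big(M-\tfrac14\big)\qquad\text{and}\qquad\mathbb E[\xi'\mid M]\le\tfrac12+2\kappa M.
$$

*Proof.* Fix $k\ge1$. Let $G_k\sim\mathrm{Gamma}(k)$ be independent of $\xi$, and put $V=\ln(1+\xi/G_k)$. Then

$$
P(M\ge k)=P(G_k\le c\xi)=P(V\ge\kappa).
$$

Since $e^{-V}\sim\mathrm{Beta}(k,\frac12)$, the density of $V$ is proportional to $e^{-kv}(1-e^{-v})^{-1/2}$. Its ratio to the density of $\xi/k$ is proportional to $(v/(1-e^{-v}))^{1/2}$, which increases. Its ratio to the density of $\xi/(k-\frac14)$ is proportional to $(v/\sinh(v/2))^{1/2}$, which decreases. Therefore

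$$
P(\xi\ge\kappa k)\le P(M\ge k)\le P\big(\xi\ge\kappa(k-\tfrac14)\big).
$$

Set $\tau_0=0$, and define $\tau_k$ by $P(\xi\ge\tau_k)=P(M\ge k)$. Then $\kappa(k-\frac14)\le\tau_k\le\kappa k$.

Given $M=k$, draw $\xi'$ from $\mathrm{Gamma}(\frac12)$ conditioned on $[\tau_k,\tau_{k+1})$. This gives the correct marginal and the lower bound. For $k\ge1$ we have $\xi'\le\kappa(k+1)\le2\kappa k$. For $k=0$ the conditional mean is at most $\mathbb E\xi=\frac12$. ∎

## B Omitted Proofs in Sections 2 and 3

### B.1 Proof of Lemma 2.1

If $V$ is a function of $\widetilde Z$, then $I(W;U_i\mid V)=I(W,V;U_i)$. Data processing now gives $\mathsf I_{\rm sl}\le\mathsf I_{\rm one}\le\mathsf I_{\rm row}\le\mathsf I_{\rm ind}$ and $\mathsf I_{\rm ld}\le\mathsf I_{\rm row}$. The chain rule and the independence of the mask bits give, for every $\tilde z$,

$$
\sum_iI^{\tilde z}(W;U_i)\le I^{\tilde z}(W;U)\le\sum_iI^{\tilde z}(W;U_i\mid U^{-i}).\tag{2}
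$$

Averaged over $\widetilde Z$, the $i$th term on the right is the expected JS divergence between the outputs on two samples that differ by an independent redraw of position $i$. The samples $T^{-i}$ and $T^{-(i+1)}$ form such a pair.

Put $d_j=\mathbb E\,\mathrm{KL}(P_{W|T,J=j}\|P_{W|T})$. By Lemma A.1(a), that term is at most $(d_i+d_{i+1})/2$, and $\sum_{j=1}^{n+1}d_j=\mathsf I_{\rm loo}$. Summing over $i$ completes the proof. ∎

### B.2 Proof of Theorem 3.1

Fix $i$, and write $t=D_i$ and $\nu_s=t\delta_{z_i}+(1-t)\rho$. Then $t\sim\mathrm{Beta}(\frac12,b)$ with $b=(n-1)/2$. The measure $\rho$ is independent of $t$ and is distributed as $\nu_{s^{-i}}$.

Only finitely many inputs to $\mathcal A$ can occur, so all laws of $\psi(W,z_i)$ below have densities with respect to one fixed measure. Given $\rho$, let $q_k$ be this density when $k$ uniformly chosen positions hold $z_i$ and the other $m-k$ are i.i.d. from $\rho$. Define

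$$
p_t=\sum_{k=0}^m\binom mk t^k(1-t)^{m-k}q_k,\qquad p_t^+=\sum_{k=1}^m\binom{m-1}{k-1}t^{k-1}(1-t)^{m-k}q_k.
$$

Thus $p_t$ is the density for an i.i.d. sample from $\nu_s$, and $p_t^+$ is the density when one uniformly chosen position of that sample is overwritten with $z_i$. The two laws in the theorem have densities $\bar p_0=\mathbb Ep_0$ and $\bar p=\mathbb Ep_t$, where $\mathbb E$ averages over $t$ and $\rho$. Steps 1 and 2 hold pointwise in the value of the observable.

**Step 1: integrating the derivative.** Termwise differentiation gives

$$
(1-t)\,\partial_tp_t=m(p_t^+-p_t).
$$

By Fubini's theorem,

$$
\bar p-\bar p_0=\mathbb E_\rho\int_0^1\Omega(t)\,\partial_tp_t\,dt=m\,\mathbb E\Big[\frac{\Omega(t)}{(1-t)\omega(t)}\,(p_t^+-p_t)\Big].
$$

Lemma A.2 and the Cauchy–Schwarz inequality, with $0/0=0$, yield

$$
(\bar p-\bar p_0)^2\le\frac{8m^2}n\;\mathbb E\Big[t\,\frac{(p_t^+-p_t)^2}{p_t^++p_t}\Big]\;\mathbb E\big[p_t^++p_t\big].\tag{3}
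$$

**Step 2: absorbing the planted instance.** Since $t$ and $\rho$ are independent, both $\mathbb Ep_t^+$ and $\bar p$ are nonnegative combinations of the densities $\mathbb Eq_k$. For $k\ge1$, the ratio of the two coefficients is

$$
\frac km\cdot\frac{B(k-\frac12,\,m-k+b)}{B(k+\frac12,\,m-k+b)}=\frac km\cdot\frac{m+b-\frac12}{k-\frac12}\le\frac{2m+n}m.
$$

As $m\le n$, it follows that $\mathbb E[p_t^++p_t]\le(4n/m)\,\bar p$.

**Step 3: summing over instances.** Insert this bound in (3), which shows in particular that $\bar p_0$ vanishes wherever $\bar p$ does. Divide by $\bar p$ and integrate. By Lemma A.1(b),

$$
\chi^2(\bar p_0\,\|\,\bar p)\le32m\,\mathbb E\big[t\,\mathrm{LC}(p_t^+,p_t)\big]\le128\,\mathbb E\big[D_i\cdot m\,\mathrm{JS}(p_t^+,p_t)\big].
$$

For a data distribution $\nu$, let $g_\nu(z)=\sum_{j=1}^m\mathrm{JS}\big(P_{\psi(W,z)\mid Z_j=z},P_{\psi(W,z)}\big)$. Convexity gives $m\,\mathrm{JS}(p_t^+,p_t)\le g_{\nu_s}(z_i)$.

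Given $\widetilde Z_j^+=z$, the two laws in the $j$th summand are those corresponding to $U_j=0$ and $U_j=1$. Hence

$$
\sum_iD_i\,g_{\nu_s}(z_i)=\int g_{\nu_s}\,d\nu_s=\mathsf I_\psi(\mathcal A,\nu_s).
$$

Summing the $\chi^2$ bounds over $i$ proves the theorem. ∎

### B.3 Proof of Theorem 3.2

Condition on $T$, and apply Lemma A.1(a) with $Q$ equal to the law of $\mathcal A^\circ(T)$. Theorem 3.1, for datasets of size $n+1$ and $\psi(w,z)=w$, gives

$$
(n+1)\,I^T(W;J)\le\sum_{j=1}^{n+1}\chi^2\big(\mathcal A^\circ(T^{-j})\,\|\,\mathcal A^\circ(T)\big)\le128\,\mathbb E_D\,\mathsf I_{\rm one}(\mathcal A,\nu_T).
$$

Average over $T$ and use Lemma 2.1. ∎

### B.4 Proof of Lemma 3.1

For a separating loss, $L_i^+$ determines $(W,\widetilde Z_i^+)$, so $\mathsf I_{\rm sl}=\mathsf I_{\rm one}$.

The difference $\Delta L_i$ vanishes exactly when the two entries of row $i$ coincide. In that case $P(U_i=0\mid W,\widetilde Z_i)=\frac12$. Otherwise $\Delta L_i$ determines $(W,\widetilde Z_i)$. This posterior is therefore always a function of $\Delta L_i$, which gives $\mathsf I_{\rm ld}=\mathsf I_{\rm row}$.

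Finally, each failure of injectivity imposes a nontrivial affine equation on finitely many entries of $\zeta$. There are countably many such equations, and each holds with probability zero. ∎

### B.5 Proof of Corollary 3.1

Conditioning on $U^{-i}$ can only increase the $i$th summand. Let $T\sim\mu^{n+1}$ list the two entries of row $i$, followed by the other $n-1$ training instances, and let $x_b$ be its $b$th input. Given $T$, put

$$
c_{ab}=\chi^2\big(f_{\mathcal A^\circ(T^{-a})}(x_b)\,\|\,f_{\mathcal A^\circ(T)}(x_b)\big).
$$

Given the training set, predictions at distinct inputs are independent, and predictions at equal inputs coincide. By Lemma A.1(a) and exchangeability, the $i$th summand is at most

$$
\tfrac12\sum_{a,b\in\{1,2\}}\mathbb Ec_{ab}=\mathbb Ec_{11}+\mathbb Ec_{21}.
$$

Given a labeled instance, its loss and its prediction determine each other. Theorem 3.1 with $\psi=\ell$ therefore gives $\sum_ac_{aa}\le128\sup_\nu\mathsf I_\ell(\mathcal A,\nu)$.

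Next take $\psi(w,z)=f_w(x_1)$. This is a single bit that does not depend on $z$, so Lemma 2.1 gives $\mathsf I_\psi\le\ln2$. Hence $\sum_ac_{a1}\le128\ln2$.

By exchangeability, these two bounds control $n\,\mathbb Ec_{11}$ and $n\,\mathbb Ec_{21}$, respectively. ∎

## C Omitted Proofs in Section 4

Let $N_i$ be the number of occurrences of $i$ among $\iota_1,\dots,\iota_m$. Given the dataset and these indices, $W$ is independent of $D$, and

$$
\mathbb E[D_i\mid\iota_1,\dots,\iota_m]=\frac{N_i+\frac12}{m+\frac n2}.\tag{4}
$$

### C.1 Proof of Lemma 4.1

By (4),

$$
\big(m+\tfrac n2\big)\,\mathbb E_DL_{\nu_s}(\mathcal A)=\mathbb E\sum_i\big(N_i+\tfrac12\big)\ell(W,z_i)=m\,\mathbb E_D\hat L_{\nu_s}(\mathcal A)+\tfrac n2\,\mathbb EL_s(W).
$$

Solving for $\mathbb EL_s(W)$ gives the claim. ∎

### C.2 Proof of Theorem 4.1

By Lemmas 2.1 and 3.1, only the last inequality needs proof. Let $\mathcal A$ have value $\gamma$ in the definition of $\mathsf R_{\rm one}(n)$. Theorem 3.2 gives $\sqrt{\mathsf I_{\rm loo}(\mathcal A_n^\circ)/n}\le\sqrt{128}\,\gamma$.

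For every $\nu$ we have $\hat L_\nu(\mathcal A)\le L_\nu^*+\gamma$, and (1) gives $\mathrm{Err}_\nu(\mathcal A)\le\sqrt8\,\gamma$. Since $\mathbb E\nu_S=\mu$ for $S\sim\mu^n$, we also have $\mathbb EL^*_{\nu_S}\le L_\mu^*$. Lemma 4.1 with $m=n$ now gives

$$
\hat L_\mu(\mathcal A_n^\circ)-L_\mu^*\le(1+3\sqrt8)\,\gamma.
$$

Both $\sqrt{128}$ and $1+3\sqrt8$ are less than 12. ∎

### C.3 Proof of Theorem 4.2

Fix $\mu$, and subtract $L_\mu^*$ from the loss. By properness, $L_\mu(w)\ge0$ for all $w$, with infimum zero. For a finite measure $\rho$, write $L_\rho(w)=\int\ell(w,\cdot)\,d\rho$ and $\Phi(\rho)=\inf_wL_\rho(w)$.

Let $S\sim\mu^n$, $\nu=\nu_S$ and $W=\mathcal A^\circ(S)$. Put $b_i=\mathbb 1\{N_i\ge1\}\,(N_i+\frac12)/(m+\frac n2)$, and define

$$
x=-\mathbb E\Phi(\nu),\qquad y=\mathbb EL_\mu(W),\qquad g=\mathbb E\sum_ib_i\big(L_\mu(W)-\ell(W,Z_i)\big).
$$

Here $y\ge0$ is the excess risk to be bounded, and $x\ge0$ because $\mathbb E\nu=\mu$.

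**Step 1: accuracy under $\nu$.** Given the indices, an instance that was never drawn is independent of $W$. So (4) gives $\mathbb EL_\nu(W)=y-g$. Given $\nu$, the input of $\mathcal A$ is i.i.d. from $\nu$, so $\mathbb EL_\nu(W)\le-x+\epsilon$. Hence

$$
x+y\le g+\epsilon.\tag{5}
$$

It now suffices to prove $g\le(x+y)/2$. To do so, we construct a rescaled copy of $\nu$ that puts more weight on the drawn instances.

**Step 2: new weights.** Let $c=1/100$ and $\kappa=\ln101$. Write $D=\xi/\Sigma$, where the $\xi_i$ are i.i.d. $\mathrm{Gamma}(\frac12)$ and $\Sigma=\sum_i\xi_i$ is independent of $D$. Extend the indices to an infinite sequence $\iota$ that is i.i.d. given $D$. Given all these variables, draw $K\sim\mathrm{Poi}(c\Sigma)$.

Then $K$ is independent of $(D,\iota,S,W)$, and $\mathbb EK=cn/2$. The event $G=\{K\ge m\}$ satisfies

$$
P(G^c)\le5^{m-1}\,\mathbb E5^{-K}=5^{m-1}(1.008)^{-n/2}\le5^{m-1}50^{-m}\le0.02.
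$$

Given $\xi$, the counts $M_i=|\{j\le K:\iota_j=i\}|$ are independent $\mathrm{Poi}(c\xi_i)$ variables. Unconditionally, they are therefore i.i.d. with the law in Lemma A.3. Generate $\xi_i'$ from $M_i$ by that lemma, using fresh randomness for each $i$. The $\xi_i'$ are i.i.d. $\mathrm{Gamma}(\frac12)$.

Let $\Sigma'=\sum_i\xi_i'$. We have $\mathbb E[\Sigma'\mid K,\iota,S,W]\le\frac n2+2\kappa K$. Since $L_\mu(W)\ge0$,

$$
\mathbb E\big[\mathbb 1_G\,\Sigma'L_\mu(W)\big]\le\tfrac n2(1+2\kappa c)\,y.\tag{6}
$$

Set $\lambda=\kappa n/4$. On $G$ we have $M_i\ge N_i$. If also $N_i\ge1$, then

$$
\lambda b_i\le\tfrac\kappa2\big(N_i+\tfrac12\big)\le\kappa\big(N_i-\tfrac14\big)\le\xi_i'.
$$

**Step 3: new locations.** Independently for each $i$, let $Y_i=Z_i$ with probability $\mathbb 1_G\lambda b_i/\xi_i'$, and otherwise let $Y_i$ be a fresh draw from $\mu$. The weights $\xi'$ and these choices are independent of $S$. Hence the $Y_i$ are i.i.d. from $\mu$ and independent of $\xi'$.

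It follows that $\rho=\sum_i\xi_i'\delta_{Y_i}$ has the law of $\Sigma\nu$. Because $\Phi$ is positively homogeneous, $\mathbb E\Phi(\rho)=-\frac n2x$.

For any fixed $w$, we have $\Phi(\rho)\le\mathbb 1_GL_\rho(W)+\mathbb 1_{G^c}L_\rho(w)$. The last term has expectation $\mathbb E[\mathbb 1_{G^c}\Sigma']\,L_\mu(w)$, whose infimum over $w$ is zero. Since $G$ is independent of $(\iota,S,W)$,

$$
-\tfrac n2x\le\mathbb E\big[\mathbb 1_GL_\rho(W)\big]=\mathbb E\big[\mathbb 1_G\,\Sigma'L_\mu(W)\big]-\lambda P(G)\,g.
$$

Combining this with (6) and $4.61<\kappa<4.62$ gives

$$
g\le\frac{2(1+2\kappa c)}{0.98\,\kappa}\,(x+y)\le\frac{x+y}2.
$$

By (5), $y\le x+y\le2\epsilon$. ∎

### C.4 Proof of Theorem 4.3

Let $P_s$ denote the law of the transcript on a dataset $s$. Fix $s\in\mathcal Z^n$. Given the first $r-1$ outputs, put $\chi_{i,r}^2=\chi^2(\mathcal A_r^\circ(s^{-i})\,\|\,\mathcal A_r^\circ(s))$. Theorem 3.1 gives $\sum_i\chi_{i,r}^2\le128\sigma_r$ for every history. Each $\chi^2_{i,r}$ is finite, since $\mathsf I_{\rm one}$ is.

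Fix $i$, and let $X_r$ be the likelihood ratio of $P_{s^{-i}}$ to $P_s$ after $r$ rounds. Under $P_s$ we have $X_r=X_{r-1}R_r$, where $R_r$ has conditional mean $1$ and conditional variance $\chi_{i,r}^2$. For $f(x)=(x-1)^2/(x+1)$ and $x,R\ge0$,

$$
f(xR)-f(x)-f'(x)\,x(R-1)=\frac{4x^2(R-1)^2}{(1+x)^2(1+xR)}\le4(R-1)^2.
$$

Telescoping gives

$$
\mathrm{LC}(P_{s^{-i}},P_s)=\mathbb E_{P_s}f(X_k)\le4\sum_r\mathbb E_{P_s}\chi_{i,r}^2.
$$

The law $P_s$ does not depend on $i$, so we may sum inside the expectation:

$$
\sum_i\mathrm{LC}(P_{s^{-i}},P_s)\le512\sum_r\sigma_r.\tag{7}
$$

Now fix $\tilde z$, $i$ and $U^{-i}$. Let $s_0$ and $s_1$ be the two possible training samples, and let $s^{-i}$ be their common part. By Lemma A.1(b) and (c),

$$
\mathrm{JS}(P_{s_0},P_{s_1})\le\ln2\,\big(\mathrm{LC}(P_{s^{-i}},P_{s_0})+\mathrm{LC}(P_{s^{-i}},P_{s_1})\big).
$$

By (2) and (7),

$$
I^{\tilde z}(W_1,\dots,W_k;U)\le2\ln2\;\mathbb E_U\sum_i\mathrm{LC}(P_{S^{-i}},P_S)\le1024\ln2\sum_r\sigma_r\le710\sum_r\sigma_r.\qquad\blacksquare
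$$

## D Omitted Proofs in Section 5

Both proofs use the identity $I(W;U_j\mid\widetilde Z_j^+)=\mathrm{JS}(P_{W,Z_j},P_W\otimes\nu)$, where $\nu$ is the data distribution.

### D.1 Proof of Theorem 5.1

Let $q=n^{n/2}$. If $S$ has a repeated entry, the algorithm returns $\bot$. Otherwise it draws a uniformly random function $h:\mathcal Z^n\to[q]$ and returns $(h,h(S))$.

**Upper bound.** Fix any $\nu$. Let $E$ indicate that the entries of $S$ are distinct, and put $e_z=P(E=1\mid Z_j=z)$. Condition on $Z_j=z$ and $E=1$. By the AM–GM inequality, each value of $S$ then has probability at most $(n-1)^{-(n-1)}/e_z$. The collision probability $c_z$ of $S$ obeys the same bound.

Under this conditioning, the $\chi^2$ divergence of $(h,h(S))$ from the uniform law equals $(q-1)c_z$. Since $E$ is a function of $W$, Lemma A.1(a) gives

$$
I(W;Z_j)=I(E;Z_j)+I(W;Z_j\mid E)\le I(E;Z_j)+q\,(n-1)^{-(n-1)}.
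$$

The $Z_j$ are independent, so $\sum_jI(E;Z_j)\le\ln2$. Applying Lemma A.1(a) again, we get $\mathsf I_{\rm one}(\mathcal A,\nu)\le\frac12\sum_jI(W;Z_j)\le1$ for large $n$.

**Lower bounds.** Under $\mu$, the supersample has distinct entries with probability $1-o(1)$. Another of its $2^n$ candidate samples then has the same hash as $S$ with probability at most $2^n/q$. So $U$ can be recovered from $(W,\widetilde Z)$ with probability $1-o(1)$.

With seven runs, some other tuple in $\mathcal Z^n$ matches all seven hashes with probability at most $n^{3n}/q^7=o(1)$. The outputs alone then determine $S$, and comparing $Z_j$ with $\widetilde Z_j^+$ recovers $U_j$. Fano's inequality gives both claims. ∎

### D.2 Proof of Theorem 5.2

Let $k=n/4$. The algorithm shuffles its sample and takes two disjoint blocks, whose sizes are independent $\mathrm{Poi}(k)$ variables. If the blocks do not fit, it returns $\bot$.

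Let $F_r$ be the number of symbols that occur exactly $r$ times in the first block, and put

$$
\hat V=(6F_3-F_2+F_1/16)/k.
$$

If $\hat V>n^{-2/5}$, the algorithm returns $\bot$. Otherwise it returns independent bits $(W_z)_{z\in\mathcal Z}$. The bit $W_z$ has mean $\frac34$, $1$ or $0$ according as $z$ occurs in the second block zero times, once, or more than once.

The blocks fit except with exponentially small probability. Up to an exponentially small error, we may thus treat them as independent Poisson samples.

**Upper bound.** Fix $\nu$, and put $\lambda_z=k\nu(z)$. The symbol counts are independent Poisson variables, and the square of the coefficient of $F_r$ is at most $12r$. Hence

$$
V:=\mathbb E\hat V=\sum_z\nu(z)\,e^{-\lambda_z}\big(\lambda_z-\tfrac14\big)^2,\qquad\mathrm{Var}\,\hat V\le12/k.
$$

By the shuffle, $\mathrm{TV}(P_{W,Z_1},P_W\otimes\nu)=\frac1n\mathbb E\sum_j\phi(W,Z_j)$ for some function $\phi$ with $|\phi|\le1$ and $\int\phi(w,\cdot)\,d\nu=0$ for every $w$. We split this sum into three parts.

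- Unused instances contribute zero.
- The first block affects $W$ only through the outcome of the test. Its contribution is at most the sum of the expected absolute values of two centered Poisson sums, one for each outcome. This is at most $2\sqrt k$.
- Adding a copy of $z$ to the second block changes only the law of $W_z$, whose mean moves from $e^{-\lambda_z}(\frac34+\lambda_z)$ to $e^{-\lambda_z}$. For a Poisson count $N$ of mean $\lambda$, we have $\mathbb E[Nf(N)]=\lambda\,\mathbb Ef(N+1)$. By this identity and Cauchy–Schwarz, the second block contributes at most $2k\,P(\hat V\le n^{-2/5})\min\{1,\sqrt V\}$.

If $V\le2n^{-2/5}$, then $\sqrt V=O(n^{-1/5})$. Otherwise Chebyshev's inequality gives $P(\hat V\le n^{-2/5})\le48n^{-1/5}$. The total variation distance is therefore $O(n^{-1/5})$, uniformly in $\nu$. Lemma A.1(b) gives $\mathsf I_{\rm one}(\mathcal A)=O(n^{4/5})$.

**Lower bound.** Under $\mu$, the supersample has distinct entries with probability $1-o(1)$. The bootstrap then feeds $\mathcal A$ an i.i.d. sample from the uniform distribution on $n$ points. For this distribution $\lambda_z=\frac14$ on the support and $V=0$, so the bits are released with probability $1-o(1)$.

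The bit indexed by $\widetilde Z_i^+$ equals $1$ with probability $e^{-1/4}+o(1)$ when $U_i=0$, and with probability $\frac34+o(1)$ when $U_i=1$. These limits differ, so each of the $n$ summands of $\mathsf I_{\rm one}(\mathcal A^{\rm boot},\mu)$ is bounded below by a positive constant. ∎
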